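\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\F}{\mathbf{F}\,}
\newcommand{\G}{\mathbf{G}\,}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\flip}{\mathsf{flip}}
\newcommand{\probe}{\mathsf{probe}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Count}{\mathsf{Count}}
\newcommand{\Sign}{\mathsf{Sign}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Relax}{\mathsf{Relax}}
\newcommand{\Read}{\mathsf{Read}}
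\newcommand{\eps}{\varepsilon}

\title{Almost-sure model-checking of stochastic timed automata\\
is undecidable with three clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a stochastic timed automaton, the delay and the edge of every
transition are drawn at random. Bertrand et al.\ showed that
satisfaction with probability~$1$ is decidable for safety properties,
and for $\omega$-regular properties of single-clock and weak reactive
automata. They left the general case open, even for reachability. We
prove that it is undecidable, already with three clocks, uniform
distributions and no Zeno run. For automata with uniform distributions
and three or more clocks, the problem is $\Pi^0_2$-complete for
reachability and B\"uchi properties, and $\Pi^0_3$-complete for
co-B\"uchi, LTL and $\omega$-regular properties. For one fixed
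three-clock automaton, the reachability probability cannot be
approximated as a function of the initial state. The proof stores an
integer in a single clock difference. A random walk with an
oscillating drift protects this integer against noise and makes its
residues readable.
\end{abstract}

\section{Introduction}

\subsection*{Stochastic timed automata.}
Timed automata~\cite{AD94} describe systems whose actions are subject
to real-time constraints. Drawing their delays and edges at random
gives the \emph{stochastic timed automata} of Bertrand, Bouyer,
Brihaye, Menet, Baier, Gr\"o{\ss}er and Jurdzi\'nski~\cite{BBB14}. The
basic verification question for this model is whether a property holds
with probability~$1$.

The main theorem of that article~\cite[Theorem~8.4]{BBB14} decides
this question in polynomial space in three situations: simple safety
properties of arbitrary automata, LTL and $\omega$-regular properties
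of single-clock automata (under mild conditions on the distributions),
and $\omega$-regular properties of weak reactive automata. The
algorithms inspect a finite abstraction, the thick graph, which is
correct when almost all runs are fair. A two-clock example shows that
fairness may fail. The article ends by asking whether the problem is
decidable for general automata, if only for reachability.

\subsection*{Overview of the contributions.}
We answer this question in the negative, using three clocks. We work
with \emph{uniform} automata, in which the set of possible delays is
always bounded and carries the uniform distribution. No computational
power is therefore hidden in the distributions. For uniform automata
with rational initial states we prove the following
(Theorem~\ref{thm:main}).
\begin{enumerate}
\item[(i)] Almost-sure model-checking is $\Pi^0_2$-complete for
  reachability and for B\"uchi properties.
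\item[(ii)] It is $\Pi^0_3$-complete for co-B\"uchi properties, for
  LTL, and for specifications given as deterministic Muller automata,
  timed or not.
\item[(iii)] There is a fixed three-clock automaton for which no
  algorithm approximates the reachability probability from a given
  state within any constant error smaller than $1/2$.
\end{enumerate}
The lower bounds in (i) and (ii) hold for three clocks, all initially
zero, with constants at most~$4$, all weights equal to~$1$, and no
Zeno run. They use equality constraints in guards. We also show that
almost-sure fairness, the hypothesis under which the thick graph is
proved correct in~\cite{BBB14}, is undecidable for three-clock uniform
automata (Corollary~\ref{cor:fair}).

\subsection*{Computing with a single noisy register.}
Three clocks provide two clock differences, which we view as
registers. One is needed as working space, so the whole configuration
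of the simulated machine has to fit in the other. No player is
available to guess exact delays, and multiplication can only be
performed with noise. We must therefore correct errors and extract
discrete information without a second copy of the data.

We represent an integer $n$ by a register value $a$ close to
$e^{-\gamma n^2}$, for a constant $\gamma$. Three ideas make this
work. First, counting the points of a suitable Poisson process
modulo~$4$ gives a random sign whose mean is tiny but
\emph{oscillates} with $\sqrt{\ln(1/a)}$. Second, moving $a$ by far
tinier steps in the direction of this sign drives $a$ into one of a
periodic family of wells, which corrects errors. Third, we shift the
wells back and forth in a way that depends on $n \bmod m$, and after
each shift we stop with probability~$a$. The process nearly always
stops at the position where $a$ is largest, and this reveals
$n \bmod m$. With these operations one can iterate a Collatz-like map
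with summable error probabilities.

\subsection*{Related work.}
The positive results of~\cite{BBB14} were recast in terms of
decisiveness, and complemented by approximation algorithms,
in~\cite{BBBC18}. The undecidability results closest to ours concern
richer models. Bouyer and Forejt~\cite{BF09} treat quantitative
reachability in stochastic timed games with two players and three
clocks. Akshay et al.~\cite{ABK16} do so with one player and four
clocks. In both reductions a player chooses exact delays, and the
random moves serve to check them. For the purely stochastic model,
Table~1 of~\cite{ABK16} lists both qualitative and quantitative
reachability as open. Bouyer et al.~\cite{BBR22} prove undecidability
and inapproximability for stochastic hybrid systems, using variables
that grow at different rates. Almost-sure termination of probabilistic
programs, which have exact arithmetic, is
$\Pi^0_2$-complete~\cite{KK15}.

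Several of our tools are borrowed. Preserving clock values by wrapping
is classical~\cite{HKPV98}. Clock values are turned into probabilities
in~\cite{BF09,ABK16}, and the unfair automaton of~\cite{BBB14} already
shrinks a clock difference by uniform factors. Comparing two small
probabilities by waiting for the first success is a technique of
Freivalds~\cite{Fre81}; see~\cite{MP05} for finite-state simulation of
coins. The encoding of counter machines by Collatz-like maps is due to
Conway~\cite{Con72}, and Kurtz and Simon~\cite{KS07} treat all
starting values at once. Our random walk is analysed by exponential
moments, in the manner of Hajek~\cite{Haj82}.

\subsection*{Organisation.}
Section~\ref{sec:prelim} recalls the model. Section~\ref{sec:prog}
introduces a small programming language that three clocks can
implement. Section~\ref{sec:store} shows how to protect and read an
integer, and Section~\ref{sec:collatz} applies this to Collatz maps.
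The main theorem is derived in Section~\ref{sec:results}. The more
technical proofs are given in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{The model}
We follow~\cite{BBB14}. A \emph{guard} over a finite set of clocks is
a conjunction of constraints $x\sim c$, with $c\in\IN$ and
${\sim}\in\{<,\le,=,\ge,>\}$. A \emph{timed automaton} has finitely
many locations, each with a guard called its invariant and a set of
atomic propositions. It has finitely many edges $(\ell,g,Y,\ell')$,
where $g$ is a guard and $Y$ is a set of clocks to be reset.

A \emph{state} is a pair $s=(\ell,v)$, where the clock valuation $v$
satisfies the invariant of $\ell$. It is \emph{rational} if $v$ is.
The edge $(\ell,g,Y,\ell')$ is \emph{enabled} after delay $t\ge0$ if
$v+t$ satisfies $g$ and the invariant of $\ell$, and the valuation
$v'$ obtained from $v+t$ by resetting $Y$ satisfies the invariant of
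$\ell'$. Taking it leads to $(\ell',v')$. The set $I(s)$ of delays
after which some edge is enabled is a finite union of intervals. An
infinite run is \emph{Zeno} if its delays have a finite sum.

\begin{defi}
A \emph{uniform stochastic timed automaton} is a timed automaton with
positive integer weights on its edges, such that $I(s)$ is non-empty
and bounded for every state $s$. From $s$, a delay is drawn from the
normalised Lebesgue measure on $I(s)$, or uniformly among the points
of $I(s)$ if this set is finite. One of the edges enabled after that
delay is then drawn with probability proportional to its weight.
\end{defi}

These distributions satisfy hypotheses (H1) and (H2) of~\cite{BBB14},
so uniform automata are stochastic timed automata in the sense of that
article.

\subsection{Specifications and almost-sure satisfaction}
We write $\Prob_\A(s\models\varphi)$ for the probability that the run
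of $\A$ from $s$ satisfies $\varphi$. The \emph{almost-sure
model-checking problem} is to decide whether this probability is~$1$,
given $\A$, a rational state $s$ and $\varphi$.

For an atomic proposition $\sig$, the \emph{reachability},
\emph{B\"uchi} and \emph{co-B\"uchi} properties $\F\sig$, $\G\F\sig$
and $\F\G\neg\sig$ say that $\sig$ holds at least once, infinitely
often, and finitely often. More generally, $\varphi$ may be given by a
deterministic and complete Muller timed automaton, which reads the
delays and labels of the run and accepts according to the set of its
locations that are visited infinitely often. Such automata without
clocks define the $\omega$-regular properties, and every LTL formula
can effectively be translated into one.

Completeness for the levels $\Pi^0_2$ and $\Pi^0_3$ of the
arithmetical hierarchy refers to computable many-one reductions.

\subsection{Two probabilistic facts}
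Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. The points
$-\ln(U_1\cdots U_i)$ form a Poisson process of rate~$1$ on
$(0,\infty)$. If each point $t$ is independently marked with
probability $h(t)$, the marked points form a Poisson process of
intensity $h$~\cite{Kin93}. In particular, their number in $(0,t]$ has
the Poisson law of mean $\int_0^t h$.

The second fact is also the basis of the decisiveness criterion
of~\cite{BBR22}.

\begin{lem}\label{lem:levy}
Let $(\Fcal_i)$ be a filtration, $S\in\sigma(\bigcup_i\Fcal_i)$ and
$c>0$. If $\Prob(S\mid\Fcal_i)\ge c$ almost surely for every $i$, then
$\Prob(S)=1$.
\end{lem}
\begin{proof}
By L\'evy's zero-one law, $\Prob(S\mid\Fcal_i)$ converges almost
surely to the indicator of $S$.
\end{proof}

In particular, suppose that the body of a loop terminates almost
surely, and that from every configuration at its head the loop
terminates with probability at least $c$. Then the loop terminates
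almost surely.

\section{Two-register programs}\label{sec:prog}

\subsection{From programs to timed automata}
We write $\{t\}$ for the fractional part of $t$, and $\bar b$ for
$1-b$. Every occurrence of $U$ denotes a fresh uniform sample from
$(0,1)$.

\begin{defi}
A \emph{program} is a finite flowchart acting on two registers
$a,b\in[0,1)$. Every node carries one of the following instructions,
where $r\in\{a,b\}$, and has one successor for each outcome.
\begin{itemize}
\item Choose uniformly among finitely many outcomes.
\item $\mathsf{signal}$, which changes nothing.
\item $\flip(r)$, whose outcome is heads with probability $r$ and
  tails otherwise.
\item $\probe(r)$, whose outcome is $0$ with probability
  $\frac{r}{1+r}$, $1$ with probability $\frac{r}{1+r}\ln(1+\frac1r)$,
  and $2$ otherwise. For $r=0$ the outcome is $2$.
\item Test whether $b<a$.
\item The random assignments $r:=U$, \ $r:=Ur$ \ and \
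  $\bar b:=U\bar b$.
\item The assignment $a:=b$, and $\mathsf{subtract}$, which performs
  $(a,b):=(\{a-b\},0)$.
\end{itemize}
\end{defi}

\begin{prop}\label{prop:compile}
From a program one can construct a uniform stochastic timed automaton
with three clocks $x,y,z$, constants at most $4$, weights $1$, and a
location $\ell_q$ for every node $q$, such that the following hold
from every state $(\ell_q,(a,b,0))$ with $a,b\in[0,1)$.
\begin{enumerate}
\item The successive visits to the locations $\ell_{q'}$ have
  valuations $(a',b',0)$, and the triples $(q',a',b')$ are distributed
  as the execution of the program from $(q,a,b)$.
\item No run is Zeno.
\end{enumerate}
The proposition $\sig$ labels exactly the locations $\ell_q$ of the
$\mathsf{signal}$ nodes.
\end{prop}

The registers are the fractional parts of $x-z$ and $y-z$. Each
instruction takes one or two transitions, after which the integer
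parts are removed. The construction is in Appendix~\ref{app:prog}.

From now on we describe programs by routines, which may keep variables
of finite range in the control. Routines are called with $a\in(0,1)$,
and this condition will be preserved almost surely. Apart from coins,
every routine assigns $b$ before reading it, so its behaviour depends
on $a$ only.

\subsection{Coins and approximate powers}
A \emph{coin of bias $f$} is a routine that terminates almost surely,
leaves both registers unchanged, and returns heads with probability
$f$. From coins of positive biases $f$ and $f'$ we get coins of biases
$1-f$ and $ff'$. We also get one of bias $f/(f+f')$: toss one of the
two coins, chosen uniformly, repeat until heads appears, and report
whether the first coin produced it.

Put $g(r)=1+\ln(1+1/r)$. Repeating $\probe(r)$ until its outcome
differs from $2$, and reporting whether it is $0$, gives a coin of
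bias $1/g(r)$. Hence for $a,b\in(0,1)$ and integers $p,q\ge1$ we have
coins of biases
\[
  a^p,\qquad \frac{b^q}{a^p+b^q},\qquad
  \frac{\bar b^{\,q}}{a^p+\bar b^{\,q}},\qquad
  \frac{g(b)^{-2}}{g(b)^{-2}+g(a)^{-1}}=\frac{g(a)}{g(a)+g(b)^2}\,.
\]
The next routine brings $b$ close to a rational power of $a$.
\begin{quote}
$\Fit(p,q)$: \ $b:=U$; \ \textbf{while} a coin of bias $b^q/(a^p+b^q)$
shows heads \textbf{do} $b:=Ub$.
\end{quote}
The routine $\overline{\Fit}(p,q)$ has $\bar b$ in place of $b$ in the
loop. Since $b:=U$ also makes $\bar b$ uniform, $\bar b$ has the same
law after $\overline{\Fit}(p,q)$ as $b$ has after $\Fit(p,q)$.

\begin{lem}\label{lem:fit}
$\Fit(p,q)$ terminates almost surely and leaves $a$ unchanged. The
final value of $b$ has a density, and for every $s\ge0$,
\[
  \Prob\big(b\ge e^{s}a^{p/q}\big)\le e^{-qs},\qquad
  \Prob\big(b\le e^{-s}a^{p/q}\big)\le 2e^{-s}.
\]
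\end{lem}
\begin{proof}
Let $A=-\ln a$. The final value $B$ of $-\ln b$ is the first point of
a Poisson process of intensity $h(t)=e^{qt}/(e^{qt}+e^{pA})$. For
$t\ge0$ we thus have
\[
  \Prob(B>t)=e^{-\int_0^t h}
  =\Big(\frac{1+e^{pA}}{e^{qt}+e^{pA}}\Big)^{1/q}\le 2e^{pA/q-t},
  \qquad
  \Prob(B\le t)\le\int_0^t h\le e^{qt-pA}.
\]
The last bound is trivial for $t<0$. Take $t=pA/q\pm s$.
\end{proof}

\section{Storing an integer in one register}\label{sec:store}

We fix an integer $m\ge1$ for this section, and set
\[
  \gamma=16/m^2,\qquad \alpha(u)=e^{-\gamma u^2}.
\]
The \emph{level} of $a\in(0,1)$ is the number $u>0$ with
$a=\alpha(u)$, that is, $u=\frac m4\sqrt{\ln(1/a)}$. It increases when
$a$ decreases. An integer $n$ will be represented by the levels close
to~$n$.

\subsection{A sign whose mean oscillates}
Consider the following routine.
\begin{quote}
$\Count$: \ $K:=0$; \ $b:=U$;\\
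\textbf{while} $b\ge a$ \textbf{do} \big(increment $K$ if a coin of
bias $\frac{g(a)}{g(a)+g(b)^2}$ shows heads; \ $b:=Ub$\big).
\end{quote}
The control stores only $K\bmod4$ and whether $K=0$.

\begin{lem}\label{lem:count}
$\Count$ terminates almost surely and leaves $a$ unchanged. If $a$ has
level $u$, then $K$ has a Poisson law whose mean is
$\Lambda=2\pi u/m-2+o(1)$ as $u\to\infty$.
\end{lem}

Roughly, with $A=-\ln a$, the mean is $\int_0^A\frac{A}{A+t^2}\,dt$,
which grows like $\frac\pi2\sqrt A=2\pi u/m$. The exact computation is
in Appendix~\ref{app:store}.

A \emph{pattern} is a pair $D=(D^+,D^-)$ of disjoint non-empty subsets
of $\IR$, each of the form $C+m\IZ$, where $C$ is a finite union of
compact intervals with rational endpoints.

\begin{lem}\label{lem:sign}
From a pattern $D$ one can construct a routine $\Sign(D)$ that
terminates almost surely, leaves $a$ unchanged, and returns
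$\sigma\in\{-1,0,1\}$. There is a constant $C_D$ such that, for every
large enough level $u$,
\[
  \Ex\,\sigma\ge e^{-C_Du}\ \text{ if }u\in D^+,\qquad
  \Ex\,\sigma\le-e^{-C_Du}\ \text{ if }u\in D^-.
\]
\end{lem}
\begin{proof}
Let $\phi(u)=2\pi u/m-2$. The map $u\mapsto(\cos\phi(u),\sin\phi(u))$
sends $D^+$ and $D^-$ onto disjoint compact sets. By the Weierstrass
theorem, some polynomial $H=\sum h_{kl}X^kY^l\in\IQ[X,Y]$ is positive
on the first and negative on the second. The minimum of
$\pm H(\cos\phi,\sin\phi)$ on a rational interval is a computable
real, so these conditions are semi-decidable and $H$ can be found by a
dovetailed search. Scale $H$ so that $\sum|h_{kl}|=1$, and let $d$ be
its degree.

A Poisson variable $K$ of mean $\Lambda$ satisfies
$\Ex\,\mathrm i^K=e^{\Lambda(\mathrm i-1)}$, where $\mathrm i^2=-1$.
One call to $\Count$ therefore provides any one of the
$\{-1,0,1\}$-valued variables
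\[
  \operatorname{Re}\mathrm i^K,\quad \operatorname{Im}\mathrm i^K,\quad
  \mathbf 1_{K=0},\qquad\text{with means}\qquad
  e^{-\Lambda}\cos\Lambda,\quad e^{-\Lambda}\sin\Lambda,\quad
  e^{-\Lambda}.
\]
The routine chooses $(k,l)$ with probability $|h_{kl}|$. It calls
$\Count$ $d$ times, to get $k$ variables of the first kind, $l$ of the
second and $d-k-l$ of the third. It returns their product times the
sign of $h_{kl}$. By independence,
\[
  \Ex\,\sigma=e^{-d\Lambda}H(\cos\Lambda,\sin\Lambda).
\]
Now $\Lambda=\phi(u)+o(1)$, and $t\mapsto H(\cos t,\sin t)$ is
uniformly continuous. For large $u\in D^\pm$, the number
$\pm H(\cos\Lambda,\sin\Lambda)$ is thus bounded below by a positive
constant, and the claim follows.
\end{proof}

\subsection{Correcting errors}
The mean of $\sigma$ vanishes as $a\to0$, but on $D^+\cup D^-$ it does
so more slowly than any power of $a$. In a random walk with steps of
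size about $a^3$, it therefore dominates the fluctuations.
\begin{quote}
$\Step(D)$: \ $\sigma:=\Sign(D)$;\\
\hspace*{1em}\textbf{if} $\sigma=1$ \textbf{then}
\big($\Fit(30,10)$; $\mathsf{subtract}$\big);\\
\hspace*{1em}\textbf{if} $\sigma=-1$ \textbf{then}
\big($\overline{\Fit}(30,10)$; $\mathsf{subtract}$\big).

$\Relax(D)$: \ \textbf{while} a coin of bias $a^6$ shows tails
\textbf{do} $\Step(D)$.
\end{quote}
Since $\{a-b\}=\{a+\bar b\}$, the effect of $\Step(D)$ is
\begin{equation}\label{eq:step}
  a:=\{a-\sigma\beta\},
\end{equation}
where, given $a$, the variable $\beta$ is independent of $\sigma$ and
has the law produced by $\Fit(30,10)$. This law has a density, so $a$
stays in $(0,1)$ almost surely. The level is pushed upwards on $D^+$
and downwards on $D^-$.

\begin{prop}\label{prop:relax}
Fix a pattern $D$ and $0<\eta\le1$. The following holds for every
large enough integer $n$. Let $n-2\le l_0\le l_1\le r_1\le r_0\le n+2$
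satisfy
\[
  [l_0-\eta,\,l_1+\eta]\subseteq D^+,\qquad
  [r_1-\eta,\,r_0+\eta]\subseteq D^-.
\]
From any level in $[l_0,r_0]$, with probability at least
$1-\alpha(n)^2$, the routine $\Relax(D)$ terminates at a level in
$[l_1,r_1]$.
\end{prop}

With high probability, the walk reaches $[l_1,r_1]$ within
$\alpha(n)^{-3}$ steps and stays there until step $\alpha(n)^{-7}$,
and the coin stops it between these two times. The proof is in
Appendix~\ref{app:store}.

\subsection{Reading a residue}\label{sec:read}
Fix a rational $0<\eta\le1/50$. For $j\in\{0,\dots,m-1\}$ and
$n\in\IZ$, we place a well at
\[
  w_{j,n}=\begin{cases}
    n-3\eta&\text{if }n\equiv j\pmod m,\\
    n+3\eta&\text{otherwise.}
  \end{cases}
\]
For $\tau\in\{-0.1,\,0.1\}$, define the pattern $D_{j,\tau}$ by
\[
  D^+_{j,\tau}=\bigcup_{n\in\IZ}[\,n+\tau-0.4-\eta,\ w_{j,n}-\eta\,],
  \qquad
  D^-_{j,\tau}=\bigcup_{n\in\IZ}[\,w_{j,n}+\eta,\ n+\tau+0.4+\eta\,].
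\]
The shift $\tau$ ensures that every level lies in the basin of a well
for at least one of its two values.

\begin{lem}\label{lem:wells}
$\Relax(D_{j,\tau})$ terminates almost surely from every level. Let
$n$ be large enough, and let the initial level $u$ satisfy
$|u-n-\tau|\le0.4$. With probability at least $1-\alpha(n)^2$, the
final level lies in
\[
  J_{j,n}=\begin{cases}
    [n-5\eta,\ n-\eta]&\text{if }n\equiv j\pmod m,\\
    [n+\eta,\ n+5\eta]&\text{otherwise.}
  \end{cases}
\]
\end{lem}
\begin{proof}
For the estimate, apply Proposition~\ref{prop:relax} with
$l_0=n+\tau-0.4$, $l_1=w_{j,n}-2\eta$, $r_1=w_{j,n}+2\eta$ and
$r_0=n+\tau+0.4$.

For termination, let $n$ be an integer nearest to $u$. The values
$l_0=l_1=n-1.25$ and $r_1=r_0=n+1.25$ also satisfy the hypotheses of
the proposition. Above some level $u_0$, the loop therefore terminates
with probability at least $1/2$. At levels up to $u_0$, its first coin
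stops it with probability at least $\alpha(u_0)^6$.
Lemma~\ref{lem:levy} concludes.
\end{proof}

The register is much larger in $J_{j,n}$ for the right residue $j$
than for the wrong ones. The next routine detects this.
\begin{quote}
$\Read$: \ \textbf{repeat} \big(choose $(j,\tau)$ uniformly; \
$\Relax(D_{j,\tau})$\big) \textbf{until} $\flip(a)$ shows heads; \
\textbf{return} $j$.
\end{quote}
We say that $\Read$ \emph{succeeds for $n$} if it returns $n\bmod m$
and ends at a level within $5\eta$ of~$n$.

\begin{prop}\label{prop:read}
$\Read$ terminates almost surely from every level. For large enough
$n$ and initial level $u$, it succeeds for $n$ with probability
\begin{enumerate}
\item at least $1-4m\,e^{-4\gamma\eta n}$ if $|u-n|\le0.3$;
\item at least $1/3$ if $|u-n|\le0.5$.
\end{enumerate}
\end{prop}
\begin{proof}
(1) Consider an iteration that starts within $0.3$ of $n$.
Lemma~\ref{lem:wells} applies for both values of $\tau$. Call the
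iteration \emph{good} if $\Relax$ ends in $J_{j,n}$, $j\equiv n$, and
the flip shows heads. Call it \emph{neutral} if $\Relax$ ends in
$J_{j,n}$ and the flip shows tails. Call it \emph{bad} otherwise. For
large $n$, it is good with probability at least
$p_{\mathrm g}=\alpha(n-\eta)/(2m)$, and bad with probability at most
\[
  \alpha(n)^2+\alpha(n+\eta)\ \le\ p_{\mathrm b}=2\alpha(n+\eta).
\]
After a neutral iteration the level is again within $5\eta\le0.3$ of
$n$. So almost surely some iteration is not neutral, and the first
such iteration is bad with probability at most
\[
  \sum_{i\ge0}(1-p_{\mathrm g})^ip_{\mathrm b}
  =4m\,\frac{\alpha(n+\eta)}{\alpha(n-\eta)}=4m\,e^{-4\gamma\eta n}.
\]
If it is good, $\Read$ succeeds.

(2) One of the two values of $\tau$ satisfies $|u-n-\tau|\le0.4$. The
first iteration is thus neutral with probability at least
$\frac12(1-\alpha(n)^2)(1-\alpha(n-1))$, after which (1) applies.

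Finally, by (2) there is a level $u_0$ above which $\Read$ terminates
with probability at least $1/3$. From an arbitrary level, the first
call to $\Relax$ ends almost surely. If it ends at a level at most
$u_0$, the flip stops the loop with probability at least
$\alpha(u_0)$. Otherwise the loop either stops or restarts above
$u_0$. Lemma~\ref{lem:levy} gives almost-sure termination.
\end{proof}

\section{Application to Collatz maps}\label{sec:collatz}

\begin{defi}
An \emph{expanding Collatz map} $T$ is given by an integer $m\ge1$ and
rationals $\kappa_0,\dots,\kappa_{m-1}\ge2$ such that
$T(n)=\kappa_{n\bmod m}\cdot n$ is an integer for every $n\ge1$. The
\emph{itinerary} of $n$ is the sequence $(T^i(n)\bmod m)_{i\ge0}$.
\end{defi}

\subsection{The simulation}
Fix such a map and a set $Z\subseteq\{0,\dots,m-1\}$. Write
$\kappa_j^2=p_j/q_j$. We use the routines of Section~\ref{sec:store}
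with this $m$ and with $\eta=1/(25\max_j\kappa_j)$.
\begin{quote}
$\mathcal P_{T,Z}$: \ $a:=U$; \ \textbf{repeat forever}\\
\hspace*{1em}$j:=\Read$; \ \textbf{if} $j\in Z$ \textbf{then}
$\mathsf{signal}$;\\
\hspace*{1em}$\Fit(p_j,q_j)$; \ $a:=b$; \ $a:=Ua$.
\end{quote}
An execution of the loop body is a \emph{round}. Every round
terminates almost surely. The \emph{trace} of an execution is the
infinite sequence of values returned by $\Read$. The instruction
$a:=Ua$ is harmless at high levels. It lets the program escape from
low levels, where our estimates say nothing.

A round is \emph{correct for $n$} if $\Read$ returns $n\bmod m$ and
the round ends at a level within $0.3$ of $T(n)$.

\begin{lem}\label{lem:round}
There is $\zeta>0$ such that, for large enough $n$, a round that
starts at level $u$ is correct for $n$ with probability at least
$1-e^{-\zeta n}$ if $|u-n|\le0.3$, and at least $1/4$ if
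$|u-n|\le0.5$.
\end{lem}
\begin{proof}
Suppose that $\Read$ succeeds for $n$, returning $j$ at level $u_1$.
Let $u_2$ be the level at the end of the round. Then
$\gamma u_2^2=-\ln b-\ln U$, where $b$ is produced by $\Fit(p_j,q_j)$.
Put $s=\gamma n/20$. By Lemma~\ref{lem:fit}, and since
$\Prob(-\ln U\ge s)=e^{-s}$, we have
$|\gamma u_2^2-\gamma\kappa_j^2u_1^2|\le2s$ with probability at least
$1-4e^{-s}$. As $\kappa_ju_1\ge n$, this gives
\[
  |u_2-\kappa_ju_1|\le\frac{2s}{\gamma(u_2+\kappa_ju_1)}\le0.1 .
\]
Moreover $|\kappa_ju_1-T(n)|\le5\eta\kappa_j\le0.2$, so the round is
correct. Both bounds now follow from Proposition~\ref{prop:read}.
\end{proof}

\begin{thm}\label{thm:simul}
The program $\mathcal P_{T,Z}$ has the following properties.
\begin{enumerate}
\item[(a)] Started at the head of its loop at a level within $0.3$ of
  $n$, its trace is the itinerary of $n$ with probability at least
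  $1-\mathrm{err}(n)$, where $\mathrm{err}(n)\to0$ as $n\to\infty$.
\item[(b)] Started at its first instruction, for every large enough
  $n$, its trace is the itinerary of $n$ with positive probability.
\item[(c)] Almost surely, some suffix of its trace is the itinerary of
  a positive integer.
\end{enumerate}
\end{thm}
\begin{proof}
(a) We have $T^i(n)\ge2^in$. For large $n$, Lemma~\ref{lem:round}
shows that round $i$ is correct for $T^i(n)$ for all $i\ge0$, except
with probability at most $\sum_{i\ge0}e^{-\zeta2^in}$. This sum tends
to $0$.

(b) The instruction $a:=U$ puts the level within $0.3$ of $n$ with
positive probability. Apply (a).

(c) Choose an integer $n_0$ such that Lemma~\ref{lem:round} applies
and $\mathrm{err}(n)\le1/2$ for all $n\ge n_0$. Whatever has happened
before, the last instruction of a round produces a level at least
$n_0$ with probability at least $\alpha(n_0)$. This level is within
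$0.5$ of an integer $n\ge n_0$. The next round is then correct for $n$
with probability at least $1/4$, and the later rounds produce the
itinerary of $T(n)$ with probability at least $1/2$. Given the first
$i$ rounds, the event in (c) thus has probability at least
$\alpha(n_0)/8$. Lemma~\ref{lem:levy} concludes.
\end{proof}

\subsection{Maps whose orbits are all meaningful}
In (c) we have no control over the integer whose orbit is eventually
followed. We therefore need maps whose behaviour is known from
\emph{every} starting value. For $R\subseteq\IN^2$ and $c\in\IN$, let
$R_c=\{t\mid(c,t)\in R\}$.

\begin{lem}\label{lem:collatz}
From a primitive recursive definition of $R\subseteq\IN^2$, one can
compute an expanding Collatz map $T$ and a non-empty set $Z$ of
residues with the following properties.
\begin{enumerate}
\item[(a)] For every $n\ge1$ there is $c\in\IN$ such that the
  itinerary of $n$ has infinitely many terms in $Z$ if and only if
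  $R_c$ is infinite.
\item[(b)] Given $c,t_0,N\in\IN$, one can compute $n\ge N$ whose
  itinerary has exactly $|R_c\cap[t_0,\infty)|$ terms in $Z$.
\end{enumerate}
\end{lem}

The map encodes, following Conway, a counter machine that tests
$(c,t)\in R$ for successive values of $t$ and returns to its main loop
from every configuration. The proof is in Appendix~\ref{app:collatz}.

\section{Undecidability and complexity results}\label{sec:results}

Given a primitive recursive $R$, take $T$ and $Z$ from
Lemma~\ref{lem:collatz}. Let $\A_R$ be the automaton that
Proposition~\ref{prop:compile} associates with $\mathcal P_{T,Z}$. Let
$s_0$ be the state at the first instruction with all clocks equal
to~$0$. The pair $(\A_R,s_0)$ is computable from the definition
of~$R$.

\begin{lem}\label{lem:reduction}
The following equivalences hold:
\begin{align*}
 \Prob_{\A_R}(s_0\models\F\sig)=1
 \ \Leftrightarrow\ \Prob_{\A_R}(s_0\models\G\F\sig)=1
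 \ &\Leftrightarrow\ \text{every $R_c$ is infinite},\\
 \Prob_{\A_R}(s_0\models\F\G\neg\sig)=1
 \ &\Leftrightarrow\ \text{every $R_c$ is finite}.
\end{align*}
\end{lem}
\begin{proof}
The program signals once for each term of its trace that lies in $Z$.
If every $R_c$ is infinite (resp.\ finite), then by
Lemma~\ref{lem:collatz}(a) every itinerary has infinitely (resp.\
finitely) many terms in $Z$. By Theorem~\ref{thm:simul}(c), $\G\F\sig$
(resp.\ $\F\G\neg\sig$) holds almost surely.

If some $R_c$ is finite, choose $t_0$ above all its elements.
Lemma~\ref{lem:collatz}(b) gives arbitrarily large $n$ whose itinerary
avoids $Z$. By Theorem~\ref{thm:simul}(b), $\F\sig$ fails with
positive probability, and so does $\G\F\sig$. If some $R_c$ is
infinite, the same argument with $t_0=0$ shows that $\F\G\neg\sig$
fails with positive probability.
\end{proof}

\begin{lem}\label{lem:upper}
For uniform stochastic timed automata with any number of clocks,
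almost-sure model-checking is in $\Pi^0_2$ for reachability and
B\"uchi properties. It is in $\Pi^0_3$ for properties given as
deterministic Muller timed automata.
\end{lem}

This holds because events with a finite horizon have computable
probabilities; see Appendix~\ref{app:results}. We can now state the
main theorem.

\begin{thm}\label{thm:main}\hfill
\begin{enumerate}
\item[(i)] Almost-sure model-checking of uniform stochastic timed
  automata is $\Pi^0_2$-complete for reachability properties, and for
  B\"uchi properties.
\item[(ii)] It is $\Pi^0_3$-complete for co-B\"uchi properties, for
  LTL formulas, and for properties given as deterministic Muller
  automata, timed or untimed.
\item[(iii)] There is a three-clock uniform stochastic timed automaton
  $\A$ such that, for every $0<\delta<1/2$, no algorithm separates the
  rational states $s$ with $\Prob_\A(s\models\F\sig)\le\delta$ from
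  those with $\Prob_\A(s\models\F\sig)\ge1-\delta$.
\end{enumerate}
Hardness in (i) and (ii) holds for automata with three clocks,
constants at most $4$ and weights~$1$, from an initial state in which
all clocks are $0$ and from which no run is Zeno.
\end{thm}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:upper}.

For the lower bounds we recall a normal form. Write a $\Pi^0_2$
predicate as $\Phi(e,c)\Leftrightarrow\forall k\,\exists l\,S(e,c,k,l)$,
with $S$ primitive recursive. Let $f(e,c,t)$ be the largest $k\le t$
such that every $k'<k$ has a witness $l\le t$. This function is
non-decreasing in $t$, and it is unbounded exactly when $\Phi(e,c)$
holds. Let
\[
  R^e=\{(c,t)\mid f(e,c,t+1)>f(e,c,t)\}.
\]
Then $R^e$ is primitive recursive, uniformly in $e$, and $R^e_c$ is
infinite if and only if $\Phi(e,c)$ holds.

Every $\Pi^0_2$ set has the form $\{e\mid\forall c\ \Phi(e,c)\}$, with
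$\Phi$ independent of $c$. Every $\Pi^0_3$ set has the form
$\{e\mid\forall c\ \neg\Phi(e,c)\}$. By Lemma~\ref{lem:reduction}, the
map $e\mapsto(\A_{R^e},s_0)$ reduces the former to the problems in
(i), and the latter to the co-B\"uchi problem. The co-B\"uchi property
is expressible in all the formalisms of (ii). The restrictions on the
automata come from Proposition~\ref{prop:compile}.

For (iii), let $(c,t)\in R$ mean that the $c$-th Turing machine halts
within $t$ steps, and let $\A=\A_R$. Given $\delta$, fix $N$ such that
$\mathrm{err}(n)\le\delta$ for all $n\ge N$. From $c$, compute $n\ge N$
by Lemma~\ref{lem:collatz}(b) with $t_0=0$, and then a rational $a$
whose level is within $0.3$ of $n$. Let $s$ be the state at the head
of the loop with valuation $(a,0,0)$. By Theorem~\ref{thm:simul}(a),
$\Prob_\A(s\models\F\sig)$ is at least $1-\delta$ if machine $c$
halts, and at most $\delta$ otherwise. A separating algorithm would
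thus decide the halting problem.
\end{proof}

We end with a consequence for the method of~\cite{BBB14}. The
\emph{thick graph} consists of the so-called thick edges of the region
automaton. A finite path from the initial state has positive
probability if and only if all its edges are
thick~\cite[Propositions~5.4 and~6.1]{BBB14}. A run is \emph{fair} if
it takes infinitely often every thick edge whose source it visits
infinitely often. If almost all runs are fair, then $\G\F\sig$ holds
almost surely if and only if every reachable bottom strongly connected
component of the thick graph contains a vertex labelled
$\sig$~\cite[Theorem~6.6]{BBB14}.

\begin{cor}\label{cor:fair}
Deciding whether almost all runs of a three-clock uniform stochastic
timed automaton from a given state are fair is $\Pi^0_2$-hard.
\end{cor}
\begin{proof}
Make every location of $\A_R$ labelled $\sig$ absorbing: give it the
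invariant $z\le1$ and, as its only edge, a loop with guard $z=1$ that
resets all clocks. The probability of $\F\sig$ is unchanged. We show
that it is $1$ if and only if almost all runs are fair.

A run that reaches $\sig$ ends in a vertex of the region automaton
with a single outgoing edge, so it is fair. Conversely, consider a
finite path of the thick graph from $s_0$. It has positive
probability, and almost every run extending it reaches $\sig$ or
starts a new round. A round signals with positive probability, since
$Z\ne\emptyset$ and $\Read$ may return any residue after its first
iteration. The path therefore has a thick extension that reaches
$\sig$. Hence every reachable bottom component contains a vertex
labelled $\sig$. If almost all runs are fair, $\sig$ is reached almost
surely.
\end{proof}

\section{Conclusion}
The decidability results of~\cite{BBB14} cannot be extended to all
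stochastic timed automata: three clocks and uniform distributions
already make almost-sure reachability undecidable. For uniform
automata with at least three clocks, simple safety is decidable
by~\cite{BBB14}, reachability and B\"uchi properties are
$\Pi^0_2$-complete, and $\omega$-regular properties are
$\Pi^0_3$-complete. The lower bounds pass to every class of stochastic
timed automata that contains the three-clock uniform ones.

The construction needs both registers, so it says nothing about
two-clock automata. It also relies on equality constraints to preserve
the registers, and on uniform delays to obtain exact Poisson laws. It
would be interesting to know whether three clocks remain sufficient
without either of these features.

\appendix

\section{Details for Section~\ref{sec:prog}}\label{app:prog}

\begin{proof}[Proof of Proposition~\ref{prop:compile}]
We write valuations as triples $(x,y,z)$.

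\emph{The normaliser.} This module is entered with a valuation such
that $z\le2$ and $x-z,\,y-z\in[-1,2)$. It exits with $(a',b',0)$,
where $a'=\{x-z\}$ and $b'=\{y-z\}$.

Its first location has invariant $z\le2$. For $i,j\in\{1,2,3\}$, an
edge with guard
\[
  z=2\ \wedge\ i\le x<i+1\ \wedge\ j\le y<j+1
\]
resets $z$ and leads to a location $\mathsf{wrap}_{i,j}$. Exactly one
of these edges can be taken, and it gives the valuation
$(i+a',j+b',0)$.

The location $\mathsf{wrap}_{i,j}$ has invariant
$x\le i+1\wedge y\le j+1\wedge z\le1$. It has a loop with guard
$x=i+1$ that resets $x$, and a loop with guard $y=j+1$ that resets
$y$. Its exit edge has guard $z=1\wedge x<1\wedge y<1$ and resets $z$.
All delays here are forced. Clock $x$ is reset once, when $z=1-a'$,
and clock $y$ once, when $z=1-b'$. The exit is disabled until both
resets have occurred. It is taken when $z=1$ and gives $(a',b',0)$.

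\emph{The instructions.} The table gives the invariant and the edges
of $\ell_q$. Its last column is the set of possible delays $t$ from
$(a,b,0)$. The edge of each outcome leads, through its own copy of the
normaliser, to the location of the successor node. For $\flip(b)$,
$\probe(b)$, $b:=U$ and $b:=Ub$, exchange $x$ and $y$.

\begin{center}\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
instruction & invariant & edges & delays\\
\hline
choice, $\mathsf{signal}$ & $z\le0$ & one unguarded edge per outcome & $t=0$\\
$\flip(a)$ & $z\le1$ & $x\ge1$ (heads); \ $x<1$ (tails) & $[0,1]$\\
$\probe(a)$ & $z\le2$ & $x\ge2$ (outcome 0); \ $1\le x<2$ (to $\ell'_q$) & $[1-a,2]$\\
$b<a$ & $x\le1$ & $x=1\wedge y<1$ (yes); \ $x=1\wedge y\ge1$ (no) & $t=1-a$\\
$a:=U$ & $z\le1$ & no guard, reset $x$ & $[0,1]$\\
$a:=Ua$ & $z\le1$ & $x\ge1$, reset $x$ & $[1-a,1]$\\
$\bar b:=U\bar b$ & $y\le1$ & no guard, reset $y$ & $[0,1-b]$\\
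$a:=b$ & $y\le1$ & $y=1$, reset $x$ & $t=1-b$\\
$\mathsf{subtract}$ & $y\le1$ & $y=1$, reset $z$ & $t=1-b$\\
\hline
\end{tabular}
\end{center}
The auxiliary location $\ell'_q$ of $\probe(a)$ is entered directly.
It has invariant $z\le2$ and edges with guards $x\ge2$ (outcome~1) and
$x<2$ (outcome~2).

In every case the entry condition of the normaliser is met. Edges
without a reset preserve both registers. Resetting $x$ or $y$ after
delay $t$ sets the corresponding register to $\{-t\}$, which is $1-t$
for $0<t\le1$. This gives the three random assignments and $a:=b$.
The edge of $\mathsf{subtract}$ produces $(a+1-b,1,0)$, which is
normalised to $(\{a-b\},0,0)$. The choice, the flip and the test
clearly have the required outcomes. For $\probe(a)$ with $a>0$,
outcome $0$ has probability $a/(1+a)$, and outcome $1$ has probability
\[
  \frac1{1+a}\int_{1-a}^{2-a}\frac{a}{2-t}\,dt
  =\frac a{1+a}\ln\Big(1+\frac1a\Big).
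\]
For $a=0$ both probabilities vanish. Along every run, an instruction
takes at most six transitions and at least one time unit. No run is
therefore Zeno.

\emph{The remaining states.} The definition requires $I(s)$ to be
non-empty and bounded in all states, including those not met above.
Every invariant is a non-empty conjunction of non-strict upper bounds,
so $I(s)$ is bounded. Add a sink with invariant $z\le1$ and a loop
with guard $z=1$ that resets all clocks. In each other location,
consider the valuations at which some bound of the invariant is
attained and no edge is enabled. They form a finite union of guards.
For each such guard, add an edge to the sink that resets all clocks.
Now $I(s)$ is never empty. In all the states met above, an original
edge is enabled when the first bound is attained, so the new edges are
never enabled there.
\end{proof}

\section{Details for Section~\ref{sec:store}}\label{app:store}

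\begin{proof}[Proof of Lemma~\ref{lem:count}]
Put $A=-\ln a$ and $G=g(a)$. The loop runs through the points
$t=-\ln b\le A$ of a Poisson process of rate~$1$, which are finitely
many, and marks each with probability $G/(G+g(e^{-t})^2)$. So $K$ is a
Poisson variable of mean
\[
  \Lambda=\int_0^A\frac{G}{G+g(e^{-t})^2}\,dt .
\]
We have $g(e^{-t})=1+t+\ln(1+e^{-t})$, and the last term lies in
$[0,e^{-t}]$. The derivative of $w\mapsto G/(G+w^2)$ has absolute
value $2G|w|/(G+w^2)^2\le G^{-1/2}$. Replacing $g(e^{-t})$ by $1+t$
thus changes the integral by at most $G^{-1/2}$. Furthermore,
\[
  \int_0^A\frac{G\,dt}{G+(1+t)^2}
  =\sqrt G\,\Big(\frac\pi2-\arctan\frac{\sqrt G}{1+A}
      -\arctan\frac1{\sqrt G}\Big).
\]
Since $G=A+1+o(1)$, we have $\sqrt G=\sqrt A+o(1)$, and each
arctangent multiplied by $\sqrt G$ tends to $1$. Hence
$\Lambda=\frac\pi2\sqrt A-2+o(1)$. Finally, $\sqrt A=4u/m$.
\end{proof}

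\begin{proof}[Proof of Proposition~\ref{prop:relax}]
Let $\eps=\alpha(n)$ and $W=[n-3,n+3]$. All asymptotic estimates are
for $n\to\infty$. They are uniform in the levels in $W$ and in
$l_0,l_1,r_1,r_0$. Set
\[
  h=\eps^2,\quad \Delta=\eps^{5/4},\quad \lambda=\eps^{-3/2},\quad
  \rho=\eps^{7/2},\quad N_0=\lceil\eps^{-3}\rceil,\quad
  N_1=\lceil\eps^{-7}\rceil .
\]
Recall that $\ln(1/\eps)=\gamma n^2$. For $u\in W$ we therefore have
$\alpha(u)=\eps^{1+o(1)}$, $e^{-C_Du}=\eps^{o(1)}$ and
$\alpha(u+\eta)/\alpha(u)\to0$. For large $n$ it follows that
\begin{equation}\label{eq:gap}
  \alpha(u)-\alpha(u+\eta)>h+\Delta\quad(u\in W),
  \qquad\text{and}\qquad \rho N_0-\Delta>\alpha(n-3).
\end{equation}

We first ignore the stopping coin and iterate $\Step(D)$ forever.
By~\eqref{eq:step} this gives a Markov chain
$a_{i+1}=\{a_i-\sigma_i\beta_i\}$, with levels $u_i$. Let $\Prob_i$
and $\Ex_i$ denote conditioning on the first $i$ steps. Put
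$\hat\beta_i=\beta_i\mathbf 1_{\beta_i\le h}$ and
$\xi_i=\sigma_i\hat\beta_i$.

\medskip\noindent\emph{One step.}
Suppose that $u_i\in W$. Lemma~\ref{lem:fit}, with $p/q=3$ and $q=10$,
gives
\begin{equation}\label{eq:big}
  \Prob_i(\beta_i>h)\le(a_i^3/h)^{10}=\eps^{10+o(1)}
\end{equation}
and $\Prob_i(\beta_i\le a_i^3/4)\le1/2$. Hence
$\Ex_i\hat\beta_i\ge a_i^3/12=\eps^{3+o(1)}$.

Suppose moreover that $u_i\in D^\pm$. Then
$\pm\Ex_i\sigma_i\ge\eps^{o(1)}$ by Lemma~\ref{lem:sign}, whereas
$\lambda h=\eps^{1/2}$. We use $e^t\le1+t+t^2$ for $|t|\le1$, the
bound $\xi_i^2\le h\hat\beta_i$, and the conditional independence of
$\sigma_i$ and $\beta_i$. Since $\lambda\rho=\eps^2$, they give
\begin{equation}\label{eq:moment}
  \Ex_i\,e^{\mp\lambda\xi_i}
  \le1-\lambda\,\Ex_i\hat\beta_i\,\big(\pm\Ex_i\sigma_i-\lambda h\big)
  \le1-\eps^{3/2+o(1)}\le e^{-\lambda\rho}.
\end{equation}

\medskip\noindent\emph{Many steps.}
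For $0\le j\le k\le N_1$, let $S^\pm_{j,k}$ be the event that
$u_i\in W\cap D^\pm$ for all $j\le i<k$. Successive conditioning
in~\eqref{eq:moment} yields
\[
  \Ex\Big[\mathbf 1_{S^\pm_{j,k}}
  \exp\Big(\mp\lambda\sum_{j\le i<k}\xi_i\Big)\Big]
  \le e^{-\lambda\rho(k-j)} .
\]
By Markov's inequality,
\begin{equation}\label{eq:dev}
  \Prob\Big(S^\pm_{j,k}\ \text{ and }\
  \pm\sum_{j\le i<k}\xi_i\le\rho(k-j)-\Delta\Big)
  \le e^{-\lambda\Delta}=\exp(-\eps^{-1/4}).
\end{equation}
If $u_i\in W$ and $\beta_i\le h$, then $a_{i+1}=a_i-\xi_i$, because
$h<a_i<1-h$. Take a union bound in~\eqref{eq:big} and~\eqref{eq:dev}.
Outside an event of probability at most
\[
  N_1\eps^{10+o(1)}+2(N_1+1)^2\exp(-\eps^{-1/4})=\eps^{3+o(1)},
\]
the trajectory has the following two properties.
\begin{enumerate}
\item[(P1)] If $i<N_1$ and $u_i\in W$, then $|a_{i+1}-a_i|\le h$.
\item[(P2)] If $j\le k\le N_1$ and $S^\pm_{j,k}$ holds, then
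  $\pm(a_j-a_k)\ge\rho(k-j)-\Delta$.
\end{enumerate}

\medskip\noindent\emph{Trajectories that satisfy (P1) and (P2).}
Follow such a trajectory up to time $N_1$, or up to and including its
first level outside $W$ if that comes earlier. We claim that it never
crosses downwards an interval $[l,l+\eta]\subseteq W\cap D^+$.
Otherwise there are $i<k$ with $u_i\ge l+\eta$, $u_k<l$, and all
intermediate levels in $[l,l+\eta]$. Then $S^+_{i+1,k}$ holds, and
\[
  a_k\le a_{i+1}+\Delta\le a_i+h+\Delta
  \le\alpha(l+\eta)+h+\Delta<\alpha(l)
\]
by~\eqref{eq:gap}. This contradicts $u_k<l$. Likewise, the trajectory
never crosses upwards an interval $[r,r+\eta]\subseteq W\cap D^-$,
since that would give $a_k\ge\alpha(r)-h-\Delta>\alpha(r+\eta)$ with
$u_k>r+\eta$.

Apply the claim to $[l_0-\eta,l_0]$ and $[r_0,r_0+\eta]$. As
$u_0\in[l_0,r_0]$, the level stays in
$[l_0-\eta,r_0+\eta]\subseteq W$ up to time $N_1$.

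Neither $S^+_{0,N_0}$ nor $S^-_{0,N_0}$ holds. Indeed, (P2)
and~\eqref{eq:gap} would give $|a_0-a_{N_0}|>\alpha(n-3)$, whereas
both values lie in $(0,\alpha(n-3)]$. So the level exceeds $l_1+\eta$
at some time before $N_0$, and it is below $r_1-\eta$ at some time
before $N_0$. Apply the claim to $[l_1,l_1+\eta]$ and
$[r_1-\eta,r_1]$. We obtain
\[
  u_k\in[l_1,r_1]\qquad\text{for all }N_0\le k\le N_1 .
\]

\medskip\noindent\emph{Stopping.}
Given the chain, toss independent coins of biases $a_i^6$, and let
$\nu$ be the index of the first one that shows heads. This is a
realisation of $\Relax(D)$, which ends with $a=a_\nu$. Given a
trajectory that satisfies (P1) and (P2), we have
$a_i^6=\eps^{6+o(1)}$ for all $i\le N_1$. The conditional probability
of $\nu<N_0$ is then at most $N_0\eps^{6+o(1)}=\eps^{3+o(1)}$. That of
$\nu>N_1$ is at most
$\exp(-N_1\eps^{6+o(1)})=\exp(-\eps^{-1+o(1)})$.

The total probability of failure is at most $\eps^{3+o(1)}$, which is
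less than $\eps^2$ for large $n$.
\end{proof}

\section{Details for Section~\ref{sec:collatz}}\label{app:collatz}

\begin{proof}[Proof of Lemma~\ref{lem:collatz}]
\emph{A counter machine.} We use deterministic machines with counters
$C_1,\dots,C_k$ over $\IN$. An instruction is a jump, an increment, or
a zero test that decrements the counter when it is positive.

Call a piece of code \emph{bounded} if it is built from increments by
sequential composition and by loops
\[
  \textbf{while }C>0\textbf{ do }(C:=C-1;\ S),
\]
where $S$ is bounded, possibly empty, and does not modify $C$. Bounded
code terminates from each of its control points, whatever the counters
hold. This follows by structural induction: in a loop, the current
pass through $S$ ends, and at most $C$ further passes follow.

Bounded code can clear a counter, and can copy a counter with the help
of an auxiliary one. It can also repeat a piece of bounded code as
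many times as the value of a counter, by first copying that value to a
dedicated counter. It therefore simulates LOOP programs, which compute
all primitive recursive functions~\cite{MR67}. So we can construct
bounded code $S_R$ which, run from its beginning, clears all counters
other than $C_1$ and $C_2$, and ends with $C_1$ and $C_2$ unchanged
and with $C_3>0$ if and only if $(C_1,C_2)\in R$.

The machine repeats the following forever, from a control point $q_0$:
run $S_R$; if $C_3>0$, pass through a distinguished control point
$q_{\mathrm f}$; increment $C_2$. From every configuration it reaches
$q_0$. From $q_0$ with $(C_1,C_2)=(c,t_0)$, it visits $q_{\mathrm f}$
exactly $|R_c\cap[t_0,\infty)|$ times.

\medskip\noindent\emph{The map.}
Let $Q$ be the set of control points. Choose distinct primes
$p_1,\dots,p_k,P$ with $P>|Q|$, and a surjection
$\mathsf{ctl}\colon\{1,\dots,P-1\}\to Q$. Let $m=Pp_1\cdots p_k$. An
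integer $n\ge1$ not divisible by $P$ \emph{encodes} the configuration
whose control point is $\mathsf{ctl}(n\bmod P)$ and in which $C_i$ is
the exponent of $p_i$ in $n$.

For such $n$, the residue $j=n\bmod m$ determines the control point
and which counters are zero. It thus determines the next control point
$q'$, and the factor $f\in\{1,p_i,1/p_i\}$ that performs the counter
update. The integer $fn$ is invertible modulo $P$, and its residue
modulo $P$ depends only on $j$. By the Chinese remainder theorem we
can find an integer $w\ge2m$, depending only on $j$, with
\[
  w\equiv1\pmod{p_1\cdots p_k},\qquad
  (wfn\bmod P)\in\mathsf{ctl}^{-1}(q').
\]
Set $\kappa_j=wf\ge2$. Then $T(n)$ encodes the next configuration.

For residues $j$ divisible by $P$, set $\kappa_j=(2m+1)/P\ge2$. This
lowers the exponent of $P$ by one, so every orbit eventually consists
of encodings. Let $Z$ be the set of residues $j$ not divisible by $P$
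with $\mathsf{ctl}(j\bmod P)=q_{\mathrm f}$. It is non-empty.

Every orbit reaches an encoding of a configuration at $q_0$. Taking
for $c$ the value of $C_1$ there proves (a). For (b), take
$n=w\,p_1^{c}\,p_2^{t_0}$, where the positive integer $w\ge N$
satisfies $w\equiv1\pmod{p_1\cdots p_k}$ and
$(n\bmod P)\in\mathsf{ctl}^{-1}(q_0)$.
\end{proof}

\section{Details for Section~\ref{sec:results}}\label{app:results}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $\A$ be uniform, $s$ a rational state, and $\B$ a deterministic
Muller timed automaton.

\emph{Finite horizons.} We first show that an event determined by the
locations of $\A$ and $\B$ during the first $l$ transitions has a
computable probability, uniformly in all the data. Generate each
transition from two independent uniform variables
$\omega,\omega'\in(0,1)$. In state $s'$, with delay distribution
$\mu_{s'}$, take the least delay $t$ with $\mu_{s'}([0,t])\ge\omega$.
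Then use $\omega'$ to select an edge according to the weights.

The set $I(s')$ is a union of boundedly many intervals, whose
endpoints are piecewise affine functions of the valuation with
rational coefficients. The delay, the edge and the move of $\B$ are
therefore effectively definable in $(\IR,+,\times,<)$. The event is
thus an effectively given semi-algebraic subset of $(0,1)^{2l}$, and
its probability is its volume. The first-order theory of the reals is
decidable~\cite{Tar51}, so we can decide whether a dyadic cube lies
inside this set and whether it meets it. The boundary of a
semi-algebraic set has measure zero. The inner and outer dyadic
approximations hence both converge to the volume, which is therefore
computable.

For such an event $S$ and a rational $r$, it follows that
``$\Prob(S)>r$'' is $\Sigma^0_1$ and that ``$\Prob(S)\le r$'' is
$\Pi^0_1$.

\emph{Reachability and B\"uchi properties.} Let $V_{k,l}$ be the event
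that $\sig$ holds at some position in $[k,l]$. Then $\G\F\sig$ holds
almost surely if and only if
\[
  \forall k\ \forall i\ \exists l:\quad \Prob(V_{k,l})>1-2^{-i}.
\]
For $\F\sig$, keep only $k=0$. Both conditions are $\Pi^0_2$.

\emph{Muller specifications.} Let $M$ be a non-empty set of locations
of $\B$, and let $N\le k\le l$. Let $O^{M,N}_{k,l}$ be the event that,
for some $l'\in[k,l]$, the automaton $\B$ stays in $M$ at all
positions in $[N,l']$ and visits every location of $M$ at positions in
$[k,l']$. These events increase with $l$, and their unions over $l$
decrease with $k$. The event $\bigcap_k\bigcup_lO^{M,N}_{k,l}$ says
that $\B$ stays in $M$ from position $N$ on and visits every location
of $M$ infinitely often.

The specification holds almost surely if and only if this event is
null for all $N$ and all rejecting sets $M$. Equivalently, for every
rejecting $M$,
\[
  \forall N\ \forall i\ \exists k\ge N\ \forall l\ge k:\quad
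  \Prob\big(O^{M,N}_{k,l}\big)\le2^{-i}.
\]
This condition is $\Pi^0_3$.
\end{proof}

\end{document}
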